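# Sharp Constants for Sparse Variational Inference in Gaussian Process Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a squared exponential kernel and Gaussian inputs in $D$ dimensions, sparse variational inference is known to need on the order of $(\log N)^D$ inducing features. We determine the optimal leading constant, over all choices of features, for every polynomial rate of convergence of the KL-divergence and every input density with Gaussian tails. For Gaussian inputs we locate a phase transition beyond which the constant is strictly smaller than the Mercer eigenvalues predict, and in one dimension we give an explicit formula for it.

## 1. Introduction

The variational method of Titsias (2009) summarizes a Gaussian process posterior on $N$ observations by $M$ inducing features, at a cost of $O(NM^2)$. Burt et al. (2018, Theorem 2) proved that $M=c\log N$ features make the KL-divergence to the posterior vanish if $c$ is large enough. Their setting is the squared exponential kernel, Gaussian inputs on the line, and arbitrary outputs with $\|\mathbf y\|^2=O(N)$. Burt et al. (2019, 2020) extended this to inducing points and to $M=O((\log N)^D)$ in dimension $D$, and the later paper gives a lower bound of the same order. These results do not identify the threshold.

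In this work we find the threshold up to a factor $1+o(1)$. The lower bound applies to all linear features. The upper bound is attained both by inducing points and by features fixed before any data are seen. The answer is not always the one suggested by the Mercer eigenvalues. In the setting of Burt et al. (2018) it is strictly smaller, unless the lengthscale exceeds about $6.6$ standard deviations of the inputs.

## 2. Two-Sided Bounds on the KL-divergence

We absorb the lengthscales into the inputs, so the prior covariance is $k(x,x')=v\exp(-|x-x'|^2/2)$ on $\mathbb R^D$. The dimension, $v$ and the noise variance $\sigma^2$ are fixed, and $L=\log N$. The data covariance matrix $\mathbf K_{f,f}$ has eigenvalues $\gamma_1\ge\dots\ge\gamma_N$.

An inducing feature is any element of the closed linear span of the values $f(x)$. For $M$ features $\mathbf u$, let $\mathbf Q_{f,f}=\mathbf K_{u,f}^T\mathbf K_{u,u}^{+}\mathbf K_{u,f}$ and $t=\operatorname{tr}(\mathbf K_{f,f}-\mathbf Q_{f,f})$. The divergence from the optimal variational approximation to the posterior is (Titsias, 2009; Matthews et al., 2016)
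$$
\mathrm{KL}(\mathbf u,\mathbf y)=\log\frac{\mathcal N(\mathbf y;0,\mathbf K_{f,f}+\sigma^2\mathbf I)}{\mathcal N(\mathbf y;0,\mathbf Q_{f,f}+\sigma^2\mathbf I)}+\frac{t}{2\sigma^2}.\tag{1}
$$
We consider three errors:
$$
\mathcal E_{\rm worst}(M)=\inf_{\mathbf u}\sup_{\|\mathbf y\|^2\le N}\mathrm{KL},\qquad
\mathcal E_{\rm avg}(M)=\inf_{\mathbf u}\mathbb E_{\mathbf y}\mathrm{KL},\qquad
\mathcal E_{\rm fit}(M;\mathbf y)=\inf_{\mathbf u}\mathrm{KL}.
$$
Each infimum is over at most $M$ features, which may depend on the inputs. The expectation is over $\mathbf y\sim\mathcal N(0,\mathbf K_{f,f}+\sigma^2\mathbf I)$. The first error is the one controlled by Burt et al. (2018), and replacing $N$ by a fixed multiple in its definition changes none of our constants. The third lets the features be fitted to the outputs.

**Lemma 1** *Let $g(x)=x-\log(1+x)$ and $\Lambda_M=\frac12\sum_{j>M}g(\gamma_j/\sigma^2)$. For $1\le M<N$ and any set of at most $M$ features,*
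$$
\frac{N\gamma_{M+1}}{2\sigma^2(\sigma^2+\gamma_{M+1})}\le\sup_{\|\mathbf y\|^2\le N}\mathrm{KL}\le\frac{t}{2\sigma^2}\Big(1+\frac N{\sigma^2}\Big),\qquad
\frac{\gamma_{M+1}}{2\sigma^2}\le\mathbb E_{\mathbf y}\mathrm{KL}\le\frac t{\sigma^2}.
$$
*Moreover, $\Lambda_M\le\mathcal E_{\rm fit}(M;\mathbf y)\le\Lambda_{M-1}$ for every $\mathbf y$.*

This lemma collects known arguments. The bounds involving $t$ and the average are from Burt et al. (2018, 2019), and the lower bound $\Lambda_M$ is from Burt et al. (2020). The other two bounds follow Xun (2026, Theorems 3.1 and 3.2). Appendix A contains a short proof. The remaining task is to count the $\gamma_j$ above a given power of $N$.

## 3. Eigenvalues and the Optimal Number of Features

The inputs are i.i.d. with a density $p$ that has *Gaussian tails*. By this we mean that for every $\varepsilon>0$ there is a $C_\varepsilon$ with
$$
|\log p(x)+V(x)|\le\varepsilon|x|^2+C_\varepsilon\qquad(x\in\mathbb R^D),\tag{2}
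$$
where $V$ is continuous, positive away from $0$, and satisfies $V(rx)=r^2V(x)$ for $r\ge0$. Every finite mixture of nondegenerate Gaussians qualifies.

### 3.1. Connection to Operator Spectra

Burt et al. (2019, 2020) compare $\mathbf K_{f,f}/N$ with the integral operator of $k$ on $L^2(p)$. The study of such spectra goes back to Widom (1964). This comparison can lose a constant factor. With high probability no input falls outside $\{V\le(1+o(1))L\}$, but the relevant eigenfunctions of the operator may oscillate well beyond this region.

We account for the empty region through an obstacle problem for plurisubharmonic (psh) functions. Envelopes of psh functions are known to describe Bergman kernels (Berman, 2009), volumes of balls of holomorphic sections (Berman and Boucksom, 2010), and exponentially small eigenvalues of Toeplitz operators on projective manifolds (Finski, 2025). Our counting argument adapts this approach to a random, discrete measure on $\mathbb R^D\subset\mathbb C^D$.

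### 3.2. Truncated Eigenfunction Features and the Sharp Constant

Choose $r_N$ with $\Pr(V(x_1)>r_N)=1/(NL)$, and let $\mu_N$ be $p$ conditioned on $\{V\le r_N\}$. The *truncated eigenfunction features* are $\int f\phi_j\,d\mu_N$, where the $\phi_j$ are the leading eigenfunctions of the integral operator of $k$ on $L^2(\mu_N)$. This is the construction of Burt et al. (2018) with a different measure.

For $\alpha>0$, consider the psh functions $\psi$ on $\mathbb C^D$ such that
$$
\psi(z)\le|z|^2\ \text{ on }\mathbb C^D,\qquad \psi(x)\le|x|^2+V(x)-\alpha\ \text{ for real }x\text{ with }V(x)\le1.\tag{3}
$$
Let $\Psi$ be the upper semicontinuous regularization of their supremum, and put
$$
\Omega_\alpha=\{z:\Psi(z)<|z|^2\},\qquad m(\alpha)=\pi^{-D}\operatorname{vol}(\Omega_\alpha).
$$
The function $m$ is positive, finite, continuous and nondecreasing (Appendix B.1). Our main result is the following.

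**Theorem 2** *Assume (2). Fix $\kappa\ge0$ and a tolerance $\Delta_N=N^{-\kappa+o(1)}$. Let $M_{\rm worst}$, $M_{\rm avg}$ and $M_{\rm fit}(\mathbf y)$ be the least $M\ge1$ for which the corresponding error is at most $\Delta_N$. Then, in probability,*
$$
\frac{M_{\rm worst}}{(\log N)^D}\to m(2+\kappa),\qquad
\frac{M_{\rm avg}}{(\log N)^D}\to m(1+\kappa),\qquad
\frac{M_{\rm fit}(\mathbf y)}{(\log N)^D}\to m(1+\kappa/2),
$$
*the last uniformly in $\mathbf y\in\mathbb R^N$.*

*In the first two cases, let $c$ exceed the limit and take $M=\lceil c(\log N)^D\rceil$. Then the truncated eigenfunction features meet the tolerance with probability tending to one. So do $M$ inducing points drawn from the inputs with probability proportional to the corresponding principal minor of $\mathbf K_{f,f}$.*

In particular, the optimal worst-case divergence with $c(\log N)^D$ features tends to zero if $c>m(2)$ and to infinity if $c<m(2)$.

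### 3.3. An Example: Gaussian Inputs

Let $p$ be Gaussian with covariance eigenvalues $s_1^2,\dots,s_D^2$. Define $\tau_i>0$, $m_0$ and $\alpha_*$ by
$$
\cosh\tau_i=1+\frac1{2s_i^2},\qquad m_0(\alpha)=\frac{\alpha^D}{D!\,\tau_1\cdots\tau_D},\qquad \alpha_*=\min_i\frac{\tau_i}2\coth\frac{\tau_i}2>1 .
$$
In direction $i$ the Mercer eigenvalues decay with ratio $e^{-\tau_i}$, so $m_0$ is the constant obtained from the operator spectrum.

**Theorem 3** *For Gaussian inputs the following hold.*

*(i) In every dimension, $m(\alpha)=m_0(\alpha)$ for $\alpha\le\alpha_*$, and $m(\alpha)<m_0(\alpha)$ for $\alpha>\alpha_*$. As $\alpha\to\infty$, $m(\alpha)/m_0(\alpha)=O((\log\alpha)^{-D})$.*

*(ii) If $D=1$, then with $J(\tau_1)=0$,*
$$
m(\alpha)=\min_{\tau\ge\tau_1}\frac{\alpha+J(\tau)}{\tau},\qquad
J(\tau)=s_1^2\Bigg(\sum_{k=1,3,5,\dots}\frac1{\cosh k\tau-\cosh\tau_1}\Bigg)^{-1}.\tag{4}
$$

Thus (4) at $\alpha=2$ is the best constant that any features chosen without the outputs can achieve in the theorem of Burt et al. (2018). Their proof makes the trace $o(N^{-2})$, which calls for a constant of at least $3/\tau_1$. Theorem 1 of Burt et al. (2019) gives $2/\tau_1$, the value at the endpoint $\tau=\tau_1$ in (4). For $s_1=5$, as in the experiment of Burt et al. (2018), these are about $15.0$ and $10.0$, while $m(2)\approx8.4$. By part (i), the ratio gained is unbounded as $\kappa$ grows.

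Since $\alpha_*>1$, the threshold for $\mathcal E_{\rm avg}$ or $\mathcal E_{\rm fit}$ to vanish is $(\log N)^D/(D!\,\tau_1\cdots\tau_D)$ in every dimension. For $D\ge2$ and $\alpha>\alpha_*$ the constant is characterized by (3), but we do not give a closed form.

Theorems 2 and 3 are proved in Appendices B and C. The next section explains the main step.

## 4. Counting Eigenvalues using Entire Functions

**Lemma 4** *Assume (2). Let $(\lambda_j)$ be the eigenvalues of $\mathbf K_{f,f}/(vN)$, or those of the integral operator of $k/v$ with respect to either $\mu_N$ or the restriction of $p$ to $\{V\le L\}$. For each $\alpha>0$,*
$$
\#\{j:\lambda_j>N^{-\alpha}\}=(m(\alpha)+o(1))L^D,\qquad \sum_{\lambda_j\le N^{-\alpha}}\lambda_j\le(2m(\alpha)+o(1))L^DN^{-\alpha}.
$$
*For the matrix, the $o(1)$ terms tend to zero in probability.*

To see where (3) comes from, divide the inputs by $\sqrt L$. A function in the unit ball of the reproducing kernel Hilbert space of $k/v$ then has the form $F(x)e^{-L|x|^2/2}$, with $F$ entire (see Steinwart et al., 2006). The psh function $L^{-1}\log|F|^2$ satisfies the first constraint in (3). If the function has mean square at most $N^{-\alpha}$ on the data, the second constraint also holds approximately, but only where there are data, namely on $\{V\le1\}$.

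For all such $F$, the quantity $|F|^2e^{-L|z|^2}$ is therefore negligible inside $\Omega_\alpha$. The space has $(L/\pi)^D$ degrees of freedom per unit volume of $\mathbb C^D$, so the data determine about $m(\alpha)L^D$ of them. Appendix B makes this precise.

## Appendix A. Proof of Lemma 1

Put $\mathbf R=\mathbf Q_{f,f}+\sigma^2\mathbf I$ and $\mathbf S=\mathbf K_{f,f}+\sigma^2\mathbf I$. Since $0\preceq\mathbf Q_{f,f}\preceq\mathbf K_{f,f}$, the ordered eigenvalues $q_j$ of $\mathbf Q_{f,f}$ satisfy $q_j\le\gamma_j$. They vanish for $j>M$. Equation (1) reads
$$
\mathrm{KL}=\frac12\sum_j\big[g(\gamma_j/\sigma^2)-g(q_j/\sigma^2)\big]+\frac12\mathbf y^T(\mathbf R^{-1}-\mathbf S^{-1})\mathbf y .
$$
As $0\le g'\le1$, the first term lies in $[\Lambda_M,t/(2\sigma^2)]$. As $\mathbf R\preceq\mathbf S\preceq\mathbf R+t\mathbf I$, the second lies in $[0,t\|\mathbf y\|^2/(2\sigma^4)]$.

The span of the leading $M+1$ eigenvectors of $\mathbf K_{f,f}$ contains a vector $\mathbf y\in\ker\mathbf Q_{f,f}$ with $\|\mathbf y\|^2=N$. For this vector the second term is at least $\frac N2\big(\sigma^{-2}-(\sigma^2+\gamma_{M+1})^{-1}\big)$. This proves the worst-case bounds.

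For the average,
$$
\mathbb E_{\mathbf y}\mathrm{KL}=\frac t{2\sigma^2}+\frac12\big[\operatorname{tr}(\mathbf R^{-1}\mathbf S-\mathbf I)-\log\det(\mathbf R^{-1}\mathbf S)\big].
$$
The bracket lies in $[0,t/\sigma^2]$, and $t\ge\gamma_{M+1}$.

Finally, use the features $\sum_i a_if(x_i)$, where $\mathbf a$ runs over the leading $M-1$ eigenvectors and $\mathbf S^{-1}\mathbf y$. Each of these vectors satisfies $\mathbf Q_{f,f}\mathbf a=\mathbf K_{f,f}\mathbf a$. Hence $q_j=\gamma_j$ for $j<M$ and $\mathbf R^{-1}\mathbf y=\mathbf S^{-1}\mathbf y$, so $\mathrm{KL}\le\Lambda_{M-1}$. ■

## Appendix B. Proof of Theorem 2

### B.1. The envelope

Fix $\alpha>0$. Write $\Omega=\Omega_\alpha$, $W(x)=|x|^2+V(x)$ and $E_\rho=\{x\in\mathbb R^D:V(x)\le\rho\}$. Let $\mathcal A_\rho$ be the set of psh functions with $\psi\le|z|^2$ on $\mathbb C^D$ and $\psi\le W-\rho\alpha$ on $E_\rho$. Its regularized supremum $\Psi_\rho$ is psh. The map $\psi\mapsto\rho\psi(\cdot/\sqrt\rho)$ is a bijection from $\mathcal A_1$ to $\mathcal A_\rho$, so
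$$
\{\Psi_\rho<|z|^2\}=\sqrt\rho\,\Omega .
$$

The set $\Omega$ is open. It is also bounded: if $\operatorname{dist}(w,E_1)^2\ge\alpha$, the pluriharmonic function $|z|^2-|z-w|^2$ belongs to $\mathcal A_1$ and equals $|w|^2$ at $w$. For $\rho>1$, the class (3) with parameter $\rho\alpha$ lies between $\mathcal A_\rho$ and $\mathcal A_1$. Thus $m(\alpha)\le m(\rho\alpha)\le\rho^Dm(\alpha)$, and $m$ is finite, nondecreasing and continuous.

**Lemma 5** *For $0<\rho<\rho'$ there is a $\delta>0$ such that every $\psi\in\mathcal A_{\rho'}$, and hence also $\psi=\Psi_{\rho'}$, satisfies*
$$
\psi(z)\le\min(|x|^2,|z|^2)+V(x)-\rho\alpha\qquad(x\in E_\rho,\ z\in\mathbb C^D,\ |z-x|<2\delta).
$$

**Proof** Let $\eta=(\rho'-\rho)\alpha/3$. Choose $r>0$ so that, for all $x\in E_\rho$, the cube $x+[-r,r]^D$ lies in $E_{\rho'}$ and $W\le W(x)+\eta$ on it. Then
$$
\psi_x(\zeta)=\psi(x+r\zeta)-W(x)-\eta+\rho'\alpha
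$$
is nonpositive on $[-1,1]^D$. On the closed unit polydisc it is at most a constant $C>0$ independent of $\psi$ and $x$.

Let $\omega$ be harmonic on each half of the unit disc, with boundary values $0$ on $(-1,1)$ and $1$ on the arcs. The maximum principle, applied to one coordinate at a time, gives $\psi_x(\zeta)\le C\sum_i\omega(\zeta_i)$. This bound tends to zero as $\zeta\to0$. Choose $\delta$ so that both this bound and $\big||z|^2-|x|^2\big|$ are at most $\eta$ for $|z-x|<2\delta$. ■

Taking $\rho'=1$ and $x=z=0$ shows that $0\in\Omega$, so $m(\alpha)>0$.

### B.2. Regular measures

Call a sequence of measures $\nu_N$ on $\mathbb R^D$, of mass at most one, *regular* if the following hold for every $\varepsilon\in(0,1)$ and all large $N$.

- **(R1)** $\nu_N$ is supported in $E_{1+\varepsilon}$, and $\int e^{LV}d\nu_N\le e^{\varepsilon L}$.
- **(R2)** Every cube $I$ of the grid of mesh $L^{-3}$ that meets $E_{1-\varepsilon}$ has $\nu_N(I)\ge\exp(-L(\min_IV+\varepsilon))$.

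By (2), the density of $x_1/\sqrt L$ is $e^{-LV+o(L)}$ uniformly on compact sets, and $\Pr(V(x_1)>r)=e^{-r+o(r)}$. In particular $r_N/L\to1$. The two deterministic measures in Lemma 4 are therefore regular after rescaling by $1/\sqrt L$.

For the empirical measure of the points $x_i/\sqrt L$ and a fixed $\varepsilon$, both conditions hold with probability tending to one. The support condition fails with probability at most $N^{-\varepsilon+o(1)}$. The integral of $e^{LV}$ over $E_2$ has expectation $e^{o(L)}$, so Markov's inequality completes (R1). Each of the $O(L^{3D})$ cubes in (R2) has expected count $Ne^{-L\min_IV+o(L)}\ge N^{\varepsilon-o(1)}$. By Chernoff's bound and a union bound, all of them receive at least half their expected count with probability tending to one.

By the Borel–Cantelli lemma, every subsequence has a further subsequence along which the empirical measures are almost surely regular. It therefore suffices to prove Lemma 4 for a deterministic regular sequence.

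### B.3. Proof of Lemma 4

Let $\mathcal F$ be the Fock space of entire functions with norm
$$
\|F\|^2=(L/\pi)^D\int_{\mathbb C^D}|F|^2e^{-L|z|^2}.
$$
The unit vectors $e_w(z)=e^{Lz\cdot\bar w-L|w|^2/2}$ satisfy $\langle F,e_w\rangle=F(w)e^{-L|w|^2/2}$. Define a positive trace class operator $T$ by
$$
\langle TF,F\rangle=\int|\langle F,e_x\rangle|^2d\nu_N(x)=\int|F(x)|^2e^{-L|x|^2}d\nu_N(x).\tag{5}
$$
For real $x,x'$ we have $\langle e_x,e_{x'}\rangle=e^{-L|x-x'|^2/2}$. Hence the nonzero eigenvalues of $T$ are the $\lambda_j$.

Set $A=N^\alpha T$ and $b(w)=\langle A(1+A)^{-1}e_w,e_w\rangle\in[0,1]$. The spectral theorem gives
$$
d(\alpha):=\sum_j\frac{N^\alpha\lambda_j}{1+N^\alpha\lambda_j}=(L/\pi)^D\int_{\mathbb C^D} b(w)\,dw,\tag{6}
$$
$$
1-b(w)=\max\big\{|\langle F,e_w\rangle|^2:\|F\|^2+\langle AF,F\rangle\le1\big\},\tag{7}
$$
$$
b(w)=\min_F\big\{\|e_w-F\|^2+\langle AF,F\rangle\big\}.\tag{8}
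$$

*Step 1: if $\rho<1$ and $w\in\sqrt\rho\,\Omega$, then $b(w)\to1$.*

Let $F\ne0$ be admissible in (7), so that $|F(z)|^2\le e^{L|z|^2}$. We show that $L^{-1}\log|F|^2\in\mathcal A_\rho$ for large $N$, uniformly in $F$.

Take $\varepsilon>0$ with $\rho<1-\varepsilon$ and $2\varepsilon<(1-\rho)\alpha$. Choose $r$ so that, for $x\in E_\rho$, the cube $I_x=x+[-r,r]^D$ lies in $E_{1-\varepsilon}$ and $W\le W(x)+\varepsilon$ on it. By (R2) and $\langle AF,F\rangle\le1$, every grid cube inside $I_x$ contains a point at which
$$
|F|\le B:=e^{L(W(x)-\alpha+2\varepsilon)/2}.
$$

Let $P$ be the Taylor polynomial of $F$ at $0$ of degree $n=\lceil CL\rceil$. For a large enough constant $C$, the Cauchy–Schwarz inequality gives, for all $x'\in E_1$,
$$
|F(x')-P(x')|^2\le\sum_{j>n}\frac{(L|x'|^2)^j}{j!}\le e^{eL|x'|^2-n}\le e^{-\alpha L}\le B^2 .
$$
So $|P|\le2B$ on an $O(L^{-3})$-net of $I_x$. Markov's inequality for polynomials bounds each partial derivative of $P$ on $I_x$ by $(n^2/r)\max_{I_x}|P|$. Therefore
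$$
\max_{I_x}|P|\le2B+O(1/L)\max_{I_x}|P|.
$$
For large $N$ this gives $|F(x)|^2\le16B^2\le e^{L(W(x)-\rho\alpha)}$, as required. By (7), $1-b(w)\le\exp(L(\Psi_\rho(w)-|w|^2))\to0$.

*Step 2: if $\rho>1$ and $w\notin\sqrt\rho\,\Omega$, then $b(w)\to0$.*

Take $1<\rho_1<\rho_2<\rho_3<\rho$, and a $\delta$ for which Lemma 5 holds for both pairs $(\rho_1,\rho_2)$ and $(\rho_3,\rho)$. The function $u=|z|^2-\Psi_\rho$ is nonnegative, lower semicontinuous and zero at $w$. Put
$$
\psi(z)=|z|^2-\min_{|h|\le\delta}u(z+h).
$$
This function is upper semicontinuous and is the supremum of the psh functions $\Psi_\rho(z+h)-2\operatorname{Re}(z\cdot\bar h)-|h|^2$, so it is psh. It belongs to $\mathcal A_{\rho_3}$ by Lemma 5, and it equals $|z|^2$ for $|z-w|\le\delta$.

Let $\vartheta=\rho_2/\rho_3$ and $\varphi=\vartheta\psi+(1-\vartheta)|z|^2$. Since $V\ge0$, we have $\varphi\in\mathcal A_{\rho_2}$. Also $\varphi=|z|^2$ for $|z-w|\le\delta$.

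We use the following estimate of Hörmander (1965). If $c>0$ and $\Phi-c|z|^2$ is psh on $\mathbb C^D$, then every $\bar\partial$-closed $(0,1)$-form $\eta$ with $\int|\eta|^2e^{-\Phi}<\infty$ equals $\bar\partial G$ for some $G$ with $\int|G|^2e^{-\Phi}\le(2/c)\int|\eta|^2e^{-\Phi}$.

Let $0\le\chi\le1$ be a smooth cutoff supported in $|z-w|<\delta$ and equal to one on $|z-w|\le\delta/2$. Apply the estimate with $\Phi=L\varphi$ and $\eta=e_w\bar\partial\chi$. Because $|e_w(z)|^2e^{-L|z|^2}=e^{-L|z-w|^2}$, we obtain
$$
\int|G|^2e^{-L\varphi}=O(e^{-L\delta^2/4}).
$$
The function $F=\chi e_w-G$ is entire, and $\|e_w-F\|\to0$ because $\varphi\le|z|^2$. Moreover $\int|F|^2e^{-L\varphi}=O(1)$.

The sub-mean value inequality on balls of radius $\delta$, with Lemma 5 applied to $\varphi$, now gives $|F(x)|^2\le Ce^{L(W(x)-\rho_1\alpha)}$ on $E_{\rho_1}$. By (R1),
$$
\langle AF,F\rangle\le Ce^{-(\rho_1-1)\alpha L}\int e^{LV}d\nu_N\to0 .
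$$
Equation (8) completes the step.

*Step 3: counting.* For large $N$ we have $b(w)\le\langle Ae_w,e_w\rangle\le\exp(L(\alpha-\operatorname{dist}(w,E_2)^2))$. Since also $b\le1$, the integrable function $\exp(\alpha-\operatorname{dist}(w,E_2)^2)$ dominates $b$. Steps 1 and 2, Fatou's lemma and (6) give, for $\rho<1<\rho'$,
$$
\rho^Dm(\alpha)\le\liminf\frac{d(\alpha)}{L^D}\le\limsup\frac{d(\alpha)}{L^D}\le\rho'^Dm(\alpha).
$$
Hence $d(\alpha)/L^D\to m(\alpha)$ for every $\alpha>0$.

The definition of $d$ gives $\sum_{\lambda_j\le N^{-\alpha}}\lambda_j\le2N^{-\alpha}d(\alpha)$, which is the second assertion. For $\alpha_-<\alpha<\alpha_+$ it also gives
$$
d(\alpha_-)-2N^{\alpha_--\alpha}d(\alpha)\le\#\{j:\lambda_j>N^{-\alpha}\}\le(1+N^{\alpha-\alpha_+})\,d(\alpha_+).
$$
The first assertion follows from the continuity of $m$. ■

### B.4. From eigenvalues to the divergence

Let $a$ be $2+\kappa$, $1+\kappa$ or $1+\kappa/2$ in the three respective cases. The bounds below hold with probability tending to one.

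Suppose $c<m(a)$. Choose $\alpha<a$ with $m(\alpha)>c$, and with $\alpha>1$ if $a>1$. By Lemma 4, $\gamma_{M+1}>vN^{1-\alpha}$ for all $M\le cL^D$. Lemma 1 then bounds the three errors below by constant multiples of
$$
N^{2-\alpha},\qquad N^{1-\alpha},\qquad\min(N^{1-\alpha},N^{2-2\alpha}).
$$
In each case the bound exceeds $\Delta_N$ for large $N$.

Suppose $c>m(a)$ and $M=\lceil cL^D\rceil$. Choose $\alpha>a$ with $m(\alpha)<c$. Lemma 4 gives $\sum_{j\ge M}\gamma_j\le N^{1-\alpha+o(1)}$. As $g(x)\le x^2/2$, we get $\Lambda_{M-1}\le N^{2-2\alpha+o(1)}$, which settles the third case. For the first two, by Lemma 1 it is enough to show that each construction has $t\le N^{1-\alpha+o(1)}$.

For inducing points sampled in proportion to principal minors, Belabbas and Wolfe (2009) prove that $\mathbb E\,t\le(M+1)\sum_{j>M}\gamma_j$, given the inputs.

For truncated eigenfunction features, all inputs lie in $\{V\le r_N\}$ with probability at least $1-1/L$. Conditionally on this event they are i.i.d. from $\mu_N$. Mercer's theorem then gives $\mathbb E\,t=vN\sum_{j>M}\lambda_j$, with $\lambda_j$ the eigenvalues for $\mu_N$. By Lemma 4 this is at most $N^{1-\alpha+o(1)}$.

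Markov's inequality finishes the proof for both constructions. ■

## Appendix C. Proof of Theorem 3

The function $m$ depends only on $V$ and is invariant under rotations. We may therefore take $p$ centered, with $V(x)=\sum_ix_i^2/(2s_i^2)$. We will use the identity $\tau_is_i^2\sinh\tau_i=(\tau_i/2)\coth(\tau_i/2)$.

### C.1. Below the transition

The operator of $k/v$ on $L^2(p)$ has eigenvalues $\prod_i(1-e^{-\tau_i})e^{-n_i\tau_i}$, indexed by $\mathbf n\in\mathbb N_0^D$. If $\phi_{\mathbf n}$ is the normalized eigenfunction, then in the variables $\xi_i=x_i\sqrt{\sinh\tau_i}$ the probability measure $\phi_{\mathbf n}^2p\,dx$ has density $\prod_ih_{n_i}(\xi_i)^2$. Here the $h_n$ are the orthonormal Hermite functions (Rasmussen and Williams, 2006, Section 4.3).

There are $(m_0(\alpha)+o(1))L^D$ eigenvalues above $N^{-\alpha}$. Restricting $p$ to $\{V\le L\}$ decreases the form (5), so Lemma 4 gives $m\le m_0$.

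Now let $\alpha<\alpha_*$, and consider the indices with $\sum_in_i\tau_i\le\alpha L$. The recurrence $\xi h_n=\sqrt{n/2}\,h_{n-1}+\sqrt{(n+1)/2}\,h_{n+1}$ implies $\int\xi^{2j}h_n^2\le(2(n+j))^j$. Take $j=\lceil\varepsilon L\rceil$. Outside a set of $\phi_{\mathbf n}^2p$-measure at most $D(1+\varepsilon)^{-j}$, we have $\xi_i^2\le2(1+\varepsilon)(n_i+j)$ for all $i$. In that case, for small $\varepsilon$ and large $N$,
$$
V\le\frac1{2\alpha_*}\sum_i\tau_i\xi_i^2\le\frac{1+\varepsilon}{\alpha_*}\Big(\alpha L+j\sum_i\tau_i\Big)\le L .
$$

So the Gram matrix of these $O(L^D)$ eigenfunctions over $\{V>L\}$ has trace $o(1)$. On their span, the restriction retains at least half of the form (5). By the min-max principle, the restricted operator has at least $(m_0(\alpha)+o(1))L^D$ eigenvalues above a constant multiple of $N^{-\alpha}$. Lemma 4 and continuity give $m=m_0$ on $(0,\alpha_*]$.

### C.2. The obstacle problem in one dimension

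We construct $\Omega_\alpha$ from its Schwarz function, as is classical for quadrature domains (Davis, 1974; Sakai, 1982). The parametrization was suggested by the elliptic solutions of matrix models, such as that of Kostov (2000).

Let $\beta=\cosh\tau_1$ and $R=\sqrt2\,s_1$. The second constraint in (3) is $\psi\le\beta x^2-\alpha$ on $E=[-R,R]$. Fix $\tau>\tau_1$. With all sums over odd $k\ge1$, define
$$
a_k=\frac1{\cosh k\tau-\beta},\qquad C_\tau=\frac R{\sum a_k},\qquad Z(w)=C_\tau\sum a_k\cosh kw\quad(|\operatorname{Re}w|<\tau).
$$
Write $w=r+i\theta$. From (4),
$$
J(\tau)=\tfrac12C_\tau^2\sum a_k,\qquad J'(\tau)=\tfrac12C_\tau^2\sum ka_k^2\sinh k\tau.\tag{9}
$$

**Lemma 6** *$\operatorname{Im}Z'>0$ on the rectangle $\Pi=\{|r|<\tau,\ 0<\theta<\pi\}$.*

**Proof** For $0<q<1$, the function $Y(r,\theta)=\sum kq^ka_k\cosh kr\sin k\theta$ is harmonic near $\overline\Pi$ and vanishes on the horizontal sides. For $0\le\theta\le\pi$,
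$$
Y(\pm\tau,\theta)-\beta Y(0,\theta)=\sum kq^k\sin k\theta=-\frac d{d\theta}\,\frac{q(1-q^2)\cos\theta}{(1+q^2)^2-4q^2\cos^2\theta}\ge0,
$$
because the last fraction is increasing in $\cos\theta$.

Let $\ell=\inf_\Pi Y/(\cosh r\sin\theta)$, which is finite since $|\sin k\theta|\le k\sin\theta$. On the vertical sides, $Y\ge\beta\ell\sin\theta$. The maximum principle then gives $Y\ge(\beta\ell/\cosh\tau)\cosh r\sin\theta$ on $\Pi$. Thus $\ell\ge\beta\ell/\cosh\tau$, and $\beta<\cosh\tau$ forces $\ell\ge0$.

Letting $q\uparrow1$ shows that $\operatorname{Im}Z'\ge0$ on $\Pi$. This harmonic function is not identically zero, so it is positive. ■

*The domain.* Difference quotients of $Z$ on the convex set $\Pi$ are averages of $Z'$, so $Z$ is injective there. For $0<\theta<\pi$, the function $r\mapsto\operatorname{Im}Z(r+i\theta)$ is strictly increasing and vanishes at $0$. Also $Z(i\theta)$ decreases from $R$ to $-R$ on $[0,\pi]$, and $Z(r)$ increases strictly from $R$ on $[0,\tau)$.

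Combine these facts with the symmetries $Z(-w)=Z(w)$, $Z(\bar w)=\overline{Z(w)}$ and $Z(w+i\pi)=-Z(w)$. They show that $Z$ maps the cylinder $\{0<r<\tau\}/2\pi i\mathbb Z$ injectively into $\mathbb C\setminus E$. Hence
$$
U=Z(\{|r|<\tau/2\})
$$
is a bounded open set containing $E$. Its boundary is the analytic Jordan curve $Z(\tau/2+i\mathbb R)$.

*The candidate envelope.* Put $S(w)=Z(\tau-w)$. Since $a_k\cosh k\tau=1+\beta a_k$,
$$
S(w)=\frac{C_\tau}{2\sinh w}+C_\tau\sum a_k\big(\beta e^{-kw}+e^{-k\tau}\sinh kw\big).
$$
This continues $S$ to $|r|<\tau$ with simple poles on $i\pi\mathbb Z$, where $Z'$ vanishes. So $SZ'$ is holomorphic and $i\pi$-periodic on this strip. Moreover,
$$
S=\overline Z\ \text{ on }r=\tau/2,\qquad \operatorname{Re}S=\beta Z\ \text{ on }r=0\text{ away from the poles}.\tag{10}
$$

Let $H=2\operatorname{Re}\int SZ'\,dw$. By (10), $H$ and $|Z|^2$ have the same gradient on the line $r=\tau/2$. Choose the constant of integration so that they agree on that line. Then $H(w+2\pi i)-H(w)$ is a constant that vanishes there, so $H$ is periodic.

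Next, $\partial_w(H-\beta\operatorname{Re}Z^2)=(S-\beta Z)Z'$. On $r=0$ both factors are imaginary, so the product is real. Thus $H-\beta\operatorname{Re}Z^2$ is constant on $r=0$, and we call this constant $-\alpha(\tau)$. Define
$$
\psi(Z(w))=H(w)\quad(0\le r\le\tau/2),\qquad\psi(z)=|z|^2\quad(z\notin U).
$$
This function is well defined and continuous. It is harmonic on $U\setminus E$, is $C^1$ across $\partial U$, and equals $\beta x^2-\alpha(\tau)$ on $E$.

*Subharmonicity.* Off $E$, the function $\psi$ is $C^1$ and piecewise smooth with nonnegative Laplacian, so it is subharmonic there. On $r=0$,
$$
\partial_r(H-\beta\operatorname{Re}Z^2)=-2\operatorname{Im}S\,\operatorname{Im}Z'.
$$
For $0<\theta<\pi$ we have $\operatorname{Im}S(i\theta)=-\lim_{r\uparrow\tau}\operatorname{Im}Z(r+i\theta)<0$, so this derivative is positive by Lemma 6. At $\theta=0$ it equals $C_\tau Z''(0)>0$. By periodicity it is positive on the whole line.

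Hence $\psi\ge\beta\operatorname{Re}z^2-\alpha(\tau)$ near $E$, with equality on $E$. This harmonic minorant gives the local sub-mean value inequality at each point of $E$.

*The upper obstacle.* Let $u=|z|^2-\psi$. At $z=Z(r+i\theta)$ with $0<r<\tau/2$, we have $\partial_zu=\bar z-S(r+i\theta)$. Therefore
$$
\frac{\partial u}{\partial\operatorname{Im}z}=2\big[\operatorname{Im}Z(r+i\theta)-\operatorname{Im}Z(\tau-r+i\theta)\big].
$$
This is negative in the upper half of $U$ and positive in the lower half. From any point of $U$, move vertically away from the real axis until first reaching $\partial U$. Along the way $u$ strictly decreases to zero, so $u>0$ on $U$. In particular $\alpha(\tau)=u(0)>0$.

We have shown that $\psi$ satisfies (3) with $\alpha=\alpha(\tau)$. Any other subharmonic function satisfying (3) is at most $\psi$ on $E$ and outside $U$. By the maximum principle it is also at most $\psi$ on $U\setminus E$. Hence $\Psi=\psi$ and $\Omega_{\alpha(\tau)}=U$.

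*The area and the level.* Multiplying the series for $Z(\tau-w)$ and $Z'(w)$ and using (9), the mean of $SZ'$ over $\theta$ is $J'(\tau)$. By (10),
$$
m(\alpha(\tau))=\frac1{2\pi i}\oint_{\partial U}\bar z\,dz=J'(\tau).\tag{11}
$$
It also follows that the mean of $H$ over $\theta$ has derivative $2J'(\tau)$ in $r$. This mean equals $\frac12C_\tau^2\sum a_k^2\cosh k\tau$ at $r=\tau/2$, and $\frac12\beta C_\tau^2\sum a_k^2-\alpha(\tau)$ at $r=0$. Subtracting and using (9) gives
$$
\alpha(\tau)=\tau J'(\tau)-J(\tau).\tag{12}
$$

*Proof of (4).* Isolating the term $k=1$ shows that $J$ extends smoothly to $\tau_1$, with $J(\tau_1)=0$ and $J'(\tau_1)=s_1^2\sinh\tau_1$. So (12) extends to $\alpha(\tau_1)=\alpha_*$. Since $J$ grows exponentially, $(\alpha+J(\tau))/\tau$ attains its minimum on $[\tau_1,\infty)$. Its derivative is $(\alpha(\tau)-\alpha)/\tau^2$.

At an interior minimizer, $\alpha(\tau)=\alpha$, and the minimum equals $J'(\tau)=m(\alpha)$ by (11) and (12). If $\tau_1$ is a minimizer, then $\alpha\le\alpha_*$, and the minimum $\alpha/\tau_1$ equals $m(\alpha)$ by C.1. This proves (4).

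For $\alpha>\alpha_*$ the derivative at $\tau_1$ is negative, so $m(\alpha)<\alpha/\tau_1$. Finally, $J(\tau)\le s_1^2e^\tau$, and the choice $\tau=\log\alpha$ gives $m(\alpha)=O(\alpha/\log\alpha)$.

### C.3. Above the transition in higher dimensions

Let $m_i$ be the one-dimensional function for the variance $s_i^2$, extended by zero to $(-\infty,0]$. It is continuous. The ellipsoid $\{V\le L\}$ lies in the box $\prod_i\{x_i^2\le2s_i^2L\}$, and enlarging the region increases the form (5). The integral operator for the box is a tensor product, so its eigenvalues are products of one-dimensional eigenvalues.

Write the eigenvalues of the $i$th factor as $N^{-\xi}$ with $\xi\ge0$. By Lemma 4, the counting measure of these exponents, divided by $L$, converges weakly on bounded intervals to $dm_i$. Consequently
$$
m(\alpha)\le\int_{\xi_1+\dots+\xi_D\le\alpha}dm_1(\xi_1)\cdots dm_D(\xi_D).\tag{13}
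$$

Integrating first in $\xi_j$ shows that the right side does not decrease when $m_j(\xi)$ is replaced by the larger function $\xi_+/\tau_j$. Make these replacements one at a time, leaving until last an index $i$ that attains $\alpha_*$. The final value is $m_0(\alpha)$. If $\alpha>\alpha_*$, the last replacement is a strict increase, because $m_i(\xi)<\xi/\tau_i$ on $(\alpha_*,\alpha]$. Hence $m(\alpha)<m_0(\alpha)$.

Equation (13) also gives $m(\alpha)\le\prod_im_i(\alpha)=O((\alpha/\log\alpha)^D)$, which completes part (i). ■
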